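# DUALITY AND EXACT COMPLEXITY IN INVEX VECTOR MINIMUM PROBLEMS WITH A CONTRACTIVE KERNEL

Claude

*Autonomous unpublished manuscript*

A vector minimum problem with bounded gradients on a compact convex set is studied. Its functions are invex, or pseudoinvex in a quantitative sense, for an unknown kernel which, after scaling, differs from that of convexity by a $\gamma$-Lipschitz map. For $\gamma<1$, a Mond-Weir type dual built on fractional differences reduces the duality gap and the infeasibility to order $N^{-(\arccos\gamma)/\pi}$ with $N$ gradients, in every dimension. In high dimension this exponent is best possible, for deterministic methods in the invex case and also for randomised methods in the pseudoinvex case. For $\gamma=1$ the rate is logarithmic, and for $\gamma>1$ no deterministic method converges uniformly in the dimension.

## 1. INTRODUCTION

We study the problem

$$(P)\qquad \text{minimise } f(x)\quad\text{subject to } g(x)\leqq 0,\ x\in X,$$

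where $X\subset R^n$ is compact and convex, and $f=(f_1,\dots,f_k)$ and $g=(g_1,\dots,g_m)$ are differentiable near $X$. Gulati and Talaat [9] discussed Mond-Weir duality [15] for such problems when the weighted objectives are pseudoconvex, and applied it to ratios with a common denominator. Duality also holds [6] under invexity [5, 10], that is, when all the component functions $F$ satisfy

$$F(y)-F(x)\le\langle\nabla F(y),W_x(y)\rangle \tag{1}$$

with a common kernel $-W_x(y)$. Convexity is the case $W_x(y)=y-x$. For the ratios in [9], with denominator $\psi$, one has $W_x(y)=\psi(y)(y-x)/\psi(x)$.

These duality theorems need the kernel only to exist. They do not say whether a primal and a dual solution can be found without knowing it, or at what cost. For convex or pseudoconvex Lipschitz functions the cost of accuracy $\varepsilon$ is of order $\varepsilon^{-2}$ gradients in high dimension [16, 17]. For convex functions the same rate holds when the objective changes at every step [21].

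Less is known for other kernels. The methods of Barik *et al* [3] use the kernel in each step. Fatkhullin *et al* [7] obtain a bound of about $\varepsilon^{-3}$ for a fixed weakly convex function which becomes convex in unknown coordinates. For changing objectives of that kind, Ghai *et al* [8] and Barakat *et al* [2] bound the regret of gradient descent under a geometric condition on the coordinates. Ahunbay [1] treats fields $W$ which are gradients.

Here we assume that, after scaling, $y-W_x(y)$ is $\gamma$-Lipschitz in $y$ and that $-W_x$ does not point out of $X$. For bounded gradients and $0<\gamma<1$ we show that the number of gradients needed by deterministic methods, uniformly in $n$, has exact order

$$\varepsilon^{-\pi/\arccos\gamma}.$$

For example, the order is $\varepsilon^{-3}$ at $\gamma=1/2$ and $\varepsilon^{-4}$ at $\gamma=1/\sqrt2$. The optimal method takes each gradient step from a heavy-tailed average of all earlier points. It uses $\gamma$ but never the kernel, supplies a dual solution without a constraint qualification, and also handles changing objectives.

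For a fixed problem the same order is exact in a larger, pseudoinvex class, and there the lower bound includes randomised methods. We also show that $\gamma=1$ is the last value for which a deterministic method converges uniformly in $n$. All lower bounds let $n$ grow with the number of steps.

## 2. PRELIMINARIES

For vectors, $a\leqq b$ means $a_i\le b_i$ for every $i$, and $\mathbf 1$ is the vector of ones. Norms are Euclidean, $\Pi$ is the projection onto $X$, and $D>0$ bounds the diameter of $X$. A vector $\nu$ is an outward normal at $y\in X$ if $\langle\nu,y'-y\rangle\le0$ for all $y'\in X$. Constants $L,M>0$ are fixed.

A map $W:X\to R^n$ is a **$\gamma$-field** if, for all $y,y'\in X$,

$$|W(y)-W(y')-M(y-y')|\le\gamma M|y-y'|, \tag{2}$$

$$\langle W(y),\nu\rangle\ge0\quad\text{for every outward normal }\nu\text{ at }y. \tag{3}$$

Any map which is strongly monotone with modulus $a$ and Lipschitz with constant $b$ satisfies (2), with $M=b^2/a$ and $\gamma=\sqrt{1-a^2/b^2}$.

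Consider a family of functions whose gradients have norm at most $L$ on $X$. It is **$\gamma$-invex** if for each $x\in X$ there is a $\gamma$-field $W_x$ such that (1) holds for all members $F$ and all $y\in X$. It is **$\gamma$-pseudoinvex** if, in place of (1),

$$F(y)>F(x)\ \Longrightarrow\ \nabla F(y)\ne0\ \text{ and }\ F(y)-F(x)\le L\Big\langle\frac{\nabla F(y)}{|\nabla F(y)|},W_x(y)\Big\rangle. \tag{4}$$

A $\gamma$-invex family is $\gamma$-pseudoinvex. Functions which are pseudoconvex and $L$-Lipschitz within distance $D$ of $X$ satisfy (4) with $W_x(y)=y-x$, as in [17]. Indeed, the projection $x'$ of $x$ on the hyperplane through $y$ normal to $\nabla F(y)$ has $F(x')\ge F(y)$.

Let $0\le\gamma<1$. Define $\alpha\in(0,1]$ and numbers $a_j$, $A_t$ by

$$\gamma=\cos\frac{\pi\alpha}{2},\qquad (1-z)^\alpha=1-\sum_{j\ge1}a_jz^j,\qquad A_t=\sum_{j\ge t}a_j .$$

Then $a_j\ge0$ and $A_1=1$. Given $x_1\in X$ and vectors $p_1,\dots,p_N$, put $h=DN^{-\alpha/2}$ and

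$$x_t=\sum_{j=1}^{t-1}a_j\,y_{t-j}+A_t\,x_1,\qquad y_t=\Pi(x_t-hp_t),\qquad t=1,\dots,N. \tag{5}$$

All these points lie in $X$, and $x_t$ does not depend on $p_t,\dots,p_N$. For $\gamma=0$, (5) is the projected gradient recursion.

The first lemma combines two properties familiar for non-symmetric Dirichlet forms [14], namely the sector condition and contraction. Related positivity results for monotone scalar maps are due to Zames and Falb [20].

**LEMMA 1.** *For finitely supported sequences $u,v:\mathbb Z\to R^n$ put*

$$E(u,v)=\sum_t\Big\langle u_t-\sum_{j\ge1}a_ju_{t-j},\,v_t\Big\rangle .$$

*If $|v_t-v_s|\le\gamma|u_t-u_s|$ for all $s,t$, then $E(u,v)\le E(u,u)$.*

PROOF: Since $\sum a_j=1$,

$$E(u,u)=\tfrac12\sum_{j}a_j\sum_t|u_t-u_{t-j}|^2\ge 0 .$$

Therefore $E(v,v)\le\gamma^2E(u,u)$. If $\gamma=0$, then $v=0$ and the result follows. Let $\gamma>0$, $\hat u(\theta)=\sum u_te^{it\theta}$ and $s(\theta)=(1-e^{i\theta})^\alpha$. By Parseval's identity,

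$$E(u,v)=\frac1{2\pi}\int_0^{2\pi}s\;\hat u\cdot\overline{\hat v}\,d\theta .$$

As $|\arg s|\le\pi\alpha/2$, we have $\gamma|s|\le\operatorname{Re}s$. The Cauchy-Schwarz inequality now gives

$$E(u,v)\le\gamma^{-1}E(u,u)^{1/2}E(v,v)^{1/2}\le E(u,u).\qquad\square$$

**LEMMA 2.** *Let $0\le\gamma<1$ and $|p_t|\le1$. For every $\gamma$-field $W$, the points (5) satisfy*

$$\frac1N\sum_{t=1}^N\langle p_t,W(x_t)\rangle<6MDN^{-\alpha/2}.$$

PROOF: The map $Q(y)=y-W(y)/M$ is $\gamma$-Lipschitz, so $\Pi\circ Q$ has a fixed point $\bar y\in X$. Then $-W(\bar y)$ is an outward normal at $\bar y$, and (3) gives $W(\bar y)=0$. Also $W$ is Lipschitz with constant $M'=(1+\gamma)M$. Hence $|W|\le M'D$.

Put $u_t=y_t-\bar y$ and $v_t=Q(y_t)-\bar y$ for $1\le t\le N$, and $u_t=v_t=0$ otherwise. Since $Q(\bar y)=\bar y$, Lemma 1 applies and $E(u,u-v)\ge0$. For $1\le t\le N$ we have $u_t-v_t=W(y_t)/M$ and, by (5),

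$$u_t-\sum_ja_ju_{t-j}=y_t-x_t+A_t(x_1-\bar y).$$

Therefore

$$\sum_{t=1}^N\langle x_t-y_t,W(y_t)\rangle\le M'D^2\sum_{t=1}^NA_t. \tag{6}$$

The last sum is the coefficient of $z^{N-1}$ in $(1-z)^{\alpha-2}$, which is

$$\prod_{i=1}^{N-1}\Big(1+\frac{1-\alpha}{i}\Big)\le2N^{1-\alpha}.$$

The vector $x_t-hp_t-y_t$ is an outward normal at $y_t$. So (3) gives

$$h\langle p_t,W(y_t)\rangle\le\langle x_t-y_t,W(y_t)\rangle .$$

Moreover $|x_t-y_t|\le h$, whence $|W(x_t)-W(y_t)|\le M'h$. Using (6), we get

$$\sum_{t=1}^N\langle p_t,W(x_t)\rangle\le\frac{2M'D^2N^{1-\alpha}}h+M'hN=3M'DN^{1-\alpha/2}.$$

Since $M'<2M$, the lemma follows. $\square$

## 3. DUALITY

In this section $0\le\gamma<1$, the gradients of all $f_i$ and $g_j$ have norm at most $L$ on $X$, and

$$\varepsilon=6LMD\,N^{-(\arccos\gamma)/\pi}. \tag{7}$$

For multipliers $(\lambda_t,\mu_t)$ write $\ell_t=\lambda_t^Tf+\mu_t^Tg$. We attach to $(P)$ the following dual, in which $0/0$ is read as $0$:

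$$(D_N)\qquad\text{maximise } z\in R^k\quad\text{subject to (5) and, for }t=1,\dots,N,$$

$$p_t=\nabla\ell_t(x_t)/|\nabla\ell_t(x_t)|, \tag{8}$$

$$\lambda_t^T(f(x_t)-z)+\mu_t^Tg(x_t)\ge\varepsilon, \tag{9}$$

$$\lambda_t\geqq0,\quad\mu_t\geqq0,\quad\mathbf 1^T\lambda_t+\mathbf 1^T\mu_t=1. \tag{10}$$

**REMARK 1.** The Mond-Weir dual is the stationary case. Let $(y,\lambda,\mu)$ be feasible for the dual in [9], with $y\in X$ and the multipliers scaled as in (10). Then $x_t=y_t=y$ is feasible for $(D_N)$ with $z=f(y)-(\varepsilon/\mathbf 1^T\lambda)\mathbf 1$.

**THEOREM 3.1.** (Weak Duality). *Let $x$ be feasible for $(P)$, and let $z$ be the value of a feasible solution of $(D_N)$ for which $\ell_1,\dots,\ell_N$ form a $\gamma$-pseudoinvex family. Then $f(x)\leqq z$ cannot hold.*

PROOF: Suppose that $f(x)\leqq z$. Since $g(x)\leqq0$, (9) and (10) give $\ell_t(x_t)-\ell_t(x)\ge\varepsilon$. By (4) and (8),

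$$L\langle p_t,W_x(x_t)\rangle\ge\varepsilon\quad\text{for every }t.$$

This contradicts Lemma 2. $\square$

**THEOREM 3.2.** (Strong Duality). *Let $(P)$ be feasible and let the $f_i$ and $g_j$ form a $\gamma$-pseudoinvex family. Fix $r\in R^k$. From the values of $f$ and $g$ at $N$ points, and one gradient at each, a deterministic rule which does not use the fields $W_x$ finds $\bar x\in X$ and a feasible solution of $(D_N)$ with value $\bar z$ such that*

$$g(\bar x)\leqq\varepsilon\mathbf 1,\qquad f(\bar x)\leqq\bar z+\varepsilon\mathbf 1 .$$

*No feasible $x$ satisfies $f(x)\leqq f(\bar x)-\varepsilon\mathbf 1$, and every feasible $x$ satisfies*

$$\max_i\,(f_i(\bar x)-r_i)<\max_i\,(f_i(x)-r_i)+\varepsilon. \tag{11}$$

PROOF: Run (5) and (8) with the usual switching rule. If some $g_j(x_t)>\varepsilon$, take $\ell_t=g_j$. Otherwise call $t$ an objective step and take $\ell_t=f_i$, where $i$ maximises $f_i(x_t)-r_i$.

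If there were no objective step, (9) would hold for every $z$. Taking $z=f(x)$ with $x$ feasible would then contradict Theorem 3.1.

So let $\bar x$ be the point, among those of the objective steps, at which $\max_i(f_i-r_i)$ is least, and let $\bar s$ be this least value. Put $\bar z=r+(\bar s-\varepsilon)\mathbf 1$. Then (9) holds at every step, $g(\bar x)\leqq\varepsilon\mathbf 1$, and $f(\bar x)\leqq\bar z+\varepsilon\mathbf 1$. By Theorem 3.1 no feasible $x$ has $f(x)\leqq\bar z$. This gives the last two assertions. $\square$

Thus $\bar x$ is feasible and weak efficient to within $\varepsilon$. By (11), taking $r$ to be any efficient value gives $f(\bar x)\leqq r+\varepsilon\mathbf 1$. The number of steps does not depend on $n$, $k$ or $m$.

Under invexity the objective may also change from step to step, for instance through changing weights.

**THEOREM 3.3.** (Changing Objectives). *Let $F_1,\dots,F_N$ form a $\gamma$-invex family, and run (5) with $p_t=\nabla F_t(x_t)/L$. Then*

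$$\sum_{t=1}^NF_t(x_t)-\min_{x\in X}\sum_{t=1}^NF_t(x)\le6LMD\,N^{\frac12+\frac{\arcsin\gamma}{\pi}}. \tag{12}$$

PROOF: For a minimiser $x$, (1) gives $F_t(x_t)-F_t(x)\le L\langle p_t,W_x(x_t)\rangle$. Sum over $t$ and apply Lemma 2, noting that $1-\alpha/2=1/2+(\arcsin\gamma)/\pi$. $\square$

The left side of (12) is called the regret. Note that $x_t$ is chosen before anything about $F_t$ is seen.

## 4. SHARPNESS

Now let $X$ be the unit ball and $L=M=1$. One objective $F$ and no constraints will suffice. A *method* chooses $x_1,\dots,x_N\in X$, each as a measurable function of the values and gradients at the earlier points. A randomised method may also use a random seed. The final answer counts as one of the $N$ points.

For $0<\gamma<1$ put

$$\sigma=\frac{1-\gamma}2,\qquad\varepsilon_0=\frac{\sigma\sqrt\gamma}{2}\,N^{-(\arccos\gamma)/\pi}.$$

The classical lower bound [16] uses orthogonal gradients. We use instead the correlations of fractional noise [12], together with the phase argument behind the theorem of Helson and Szegő [11].

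**LEMMA 3.** *Let $0<\gamma<1$, and let $V_t$ be the span of the first $t$ coordinate vectors of $R^N$. There are unit vectors $v_t\in V_t$, a matrix $B$ and a vector $b$ such that, for $t=1,\dots,N$,*

$$\|I-B\|\le\gamma,\qquad v_t\perp BV_{t-1},\qquad|b|=\sigma,\qquad\langle v_t,b\rangle\ge\varepsilon_0 .$$

PROOF: Let $w$ be the probability density on $(0,2\pi)$ proportional to $|1-e^{i\theta}|^{\alpha-1}$. On the real span of the functions $v_t=e^{it\theta}$, $1\le t\le N$, use the inner product $\int\xi\bar\zeta\,w\,d\theta$. The Gram-Schmidt process identifies this space with $R^N$ so that $v_1,\dots,v_t$ span $V_t$.

Let $\kappa=\sqrt{1-\gamma^2}$ and

$$U(\theta)=\frac{(1-e^{-i\theta})^{\alpha-1}}{|1-e^{-i\theta}|^{\alpha-1}} .$$

Then $|U|=1$ and $\operatorname{Re}U\ge\cos(\pi(1-\alpha)/2)=\kappa$. Hence $|1-\kappa U|^2\le1-\kappa^2=\gamma^2$. Define $B$ by

$$\langle B\xi,\zeta\rangle=\kappa\int U\xi\bar\zeta\,w\,d\theta .$$

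The function $Uw$ is a multiple of $(1-e^{-i\theta})^{\alpha-1}$. Its Fourier coefficients are real and vanish at positive frequencies. So $B$ is a real operator, and $\langle Bv_s,v_t\rangle=0$ for $s<t$. The Cauchy-Schwarz inequality gives $\|I-B\|\le\gamma$.

The Fourier coefficients of $w$ are known [12]. For $j=|t-s|\ge1$,

$$\langle v_s,v_t\rangle=\prod_{l=1}^{j}\frac{2l-1-\alpha}{2l-1+\alpha}.$$

By convexity, $\operatorname{artanh}(\alpha x)\le\alpha\operatorname{artanh}x$ on $[0,1)$. With $x=1/(2l-1)$, this shows that the factor with index $l\ge2$ is at least $((l-1)/l)^\alpha$. Also $(1-\alpha)/(1+\alpha)\ge(\arcsin\gamma)/\pi\ge\gamma/4$. Therefore

$$\langle v_s,v_t\rangle\ge\tfrac14\gamma N^{-\alpha}\quad\text{for all }s,t.$$

Let $p$ be the point of least norm in the convex hull of the $v_t$. Then $\langle v_t,p\rangle\ge|p|^2\ge\gamma N^{-\alpha}/4$. Take $b=\sigma p/|p|$. $\square$

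Given orthonormal $e_0,e_1,\dots,e_N\in R^n$, write $y^j=\langle y,e_j\rangle$. Identify $R^N$ with the span of $e_1,\dots,e_N$, extend $B$ by the identity on the orthogonal complement, and put

$$W(y)=By+b+\sigma e_0. \tag{13}$$

On the unit sphere $\langle W(y),y\rangle\ge1-\gamma-\sqrt2\sigma>0$, so $W$ is a $\gamma$-field. On $X$ we have $|W|\le2$ and

$$\langle W(y),e_0\rangle=y^0+\sigma,\qquad|\langle W(y)-b,v_t\rangle|\le2\Big(\sum_{j=t}^N|y^j|^2\Big)^{1/2}. \tag{14}$$

The next lemma turns prescribed gradients into an invex function. Small local modifications are used against deterministic methods in a similar way in [13].

**LEMMA 4.** *Let $0<\eta\le\sigma\le1$ be arbitrary, let $e_0$ be a unit vector, and let $W$ be any continuous field on $X$ with $\langle W(y),e_0\rangle=y^0+\sigma$. Let $x_1,\dots,x_N\in X$ be distinct and orthogonal to $e_0$, and let $|p_t|\le1$ and $\langle p_t,W(x_t)\rangle=\eta$. Then there is a $C^\infty$ function $F$ with*

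$$F(x_t)=(2-\sqrt2)\eta,\qquad\nabla F(x_t)=p_t,\qquad\min_XF=0,$$

*and with $F\le\langle\nabla F,W\rangle$ and $|\nabla F|\le13$ on $X$.*

PROOF: Let $\Theta(s)=\sqrt2(\sqrt{1+s^2}-1)$ and $F_0(y)=\eta\,\Theta(s)$, where $s=1+y^0/\sigma$. Then $|\nabla F_0|\le\sqrt2$, $F_0(-\sigma e_0)=0$, and by convexity

$$\langle\nabla F_0,W\rangle=\eta s\Theta'(s)\ge F_0\ge0 .$$

At $x_t$ the left side is $\eta$ and $F_0=(2-\sqrt2)\eta$, so both inequalities are strict there.

The vector $d=p_t-\nabla F_0(x_t)$ has norm at most $2$ and is orthogonal to $W(x_t)$. Let $P$ be the projection onto $W(x_t)^\perp$. Take a smooth $\chi:R\to[0,1]$ which is $1$ near $0$, vanishes on $[1,\infty)$, and has $|\chi'|\le2$. For $0<\rho\le1/8$ put

$$\beta_t(x_t+u)=\langle d,u\rangle\;\chi\big(\rho^{-4}|Pu|^2+\rho^{-2}|u|^2\big).$$

On its support $|u|\le\rho$, $|Pu|\le\rho^2$ and $|\langle d,u\rangle|\le2\rho^2$. Also

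$$\nabla\beta_t=\chi\,d+\langle d,u\rangle\,\chi'\,\big(2\rho^{-4}Pu+2\rho^{-2}u\big).$$

Hence $|\beta_t|\le2\rho^2$, $|\nabla\beta_t|\le11$ and $|\langle\nabla\beta_t,W(x_t)\rangle|\le8\rho|W(x_t)|$. By continuity of $W$, both $\beta_t$ and $\langle\nabla\beta_t,W\rangle$ tend to $0$ uniformly on $X$ as $\rho\to0$.

For small $\rho$ the supports are disjoint and the strict inequalities persist on them. Then $F=F_0+\sum\beta_t$ has the required properties. $\square$

**THEOREM 4.1.** *Let $0<\gamma<1$ and $n\ge2N+1$. For every deterministic method there is a $C^\infty$ $\gamma$-invex function $F$ with*

$$F(x_t)-\min_XF\ge\varepsilon_0/23,\qquad t=1,\dots,N.$$

PROOF: A repeated point receives its earlier answer, so we may assume the points distinct. When $x_t$ is chosen, pick a unit vector $e_t$ orthogonal to $x_1,\dots,x_t$ and $e_1,\dots,e_{t-1}$. This fixes $v_t$ in $R^n$. Put $p_t=\varepsilon_0v_t/\langle v_t,b\rangle$, and report the value $(2-\sqrt2)\varepsilon_0/13$ and the gradient $p_t/13$. At the end pick a unit vector $e_0$ orthogonal to all $x_t$ and $e_t$.

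Now $x_t^j=0$ for $j=0$ and for $j\ge t$. By (14), the field (13) satisfies $\langle p_t,W(x_t)\rangle=\varepsilon_0$. Let $F$ be the function of Lemma 4, with $\eta=\varepsilon_0$, divided by $13$. It reproduces all the answers. Since $F\ge0$, it satisfies (1) with $W_x=W$ for every $x$. Finally, $(2-\sqrt2)/13>1/23$. $\square$

So no deterministic method improves the exponent in (7). Taking $F_t=F$ shows the same for (12). In the class of Theorem 3.2, randomisation does not help either. We hide the vectors $e_j$ by a random rotation, as in [19].

**THEOREM 4.2.** *Let $0<\gamma<1$, and let $n$ be sufficiently large in terms of $\gamma$ and $N$. For every randomised method there is a $C^\infty$ $\gamma$-pseudoinvex function $F$ such that, with probability at least $1/2$,*

$$F(x_t)-\min_XF\ge\varepsilon_0/16,\qquad t=1,\dots,N.$$

PROOF: We first construct $F$ from an orthonormal frame $e_0,\dots,e_N$ and a number $\tau\in[\delta,2\delta]$, where $\delta=\varepsilon_0/(24\sqrt N)$. The number $\rho\in(0,\delta/2)$ will be fixed later.

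Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-\rho]$ and to $1$ on $[\rho,\infty)$. With $K=8/\sigma$ put

$$s_j(y)=y^j+Ky^0\quad(1\le j\le N),\qquad s_{N+1}(y)=Ky^0 .$$

For $1\le j\le N+1$ put

$$I_j=\chi(s_j+\tau)-\chi(s_j-\tau),\qquad J_j=\chi(s_j+\tau)+\chi(s_j-\tau).$$

Set $I_0=0$ and $v_{N+1}=v_{N+2}=e_0$, and define

$$c_t=(1-I_{t-1})\prod_{j=t}^{N+1}I_j,\qquad G=\sum_{t=1}^{N+2}c_t\langle v_t,y\rangle,\qquad H=G+2\sum_{j=1}^{N+1}J_j .$$

For any values of $I_1,\dots,I_{N+1}$ in $[0,1]$, the $c_t$ are nonnegative and sum to $1$. So for fixed $y\in X$, the expression $G$ is affine in each $I_j$ with values in $[-1,1]$. Its derivative $G_j$ with respect to $I_j$ therefore satisfies $|G_j|\le2$. Hence all coefficients are nonnegative in

$$\nabla H=\sum_tc_tv_t+\sum_j\big[(2+G_j)\chi'(s_j+\tau)+(2-G_j)\chi'(s_j-\tau)\big]\nabla s_j. \tag{15}$$

Let $y\in X$ have $y^0>-\sigma/2$. With $W$ as in (13), consider the convex cone

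$$C(y)=\{p:\langle p,W(y)\rangle\ge\tfrac14\varepsilon_0|p|\}.$$

It contains $e_0$, by (14) and $\varepsilon_0\le\sigma/2$. It contains $e_j+Ke_0$, whose product with $W(y)$ is at least $2$ and whose norm is at most $9/\sigma$. If $t\le N$ and $c_t>0$, then $|s_j|\le3\delta$ for all $j\ge t$. So $|y^j|\le6\delta$ for $t\le j\le N$, and (14) gives $\langle v_t,W(y)\rangle\ge\varepsilon_0/2$. Thus (15) is a nontrivial nonnegative combination of nonzero vectors of $C(y)$, and

$$\nabla H(y)\in C(y)\setminus\{0\}.$$

Take a smooth nondecreasing $\Lambda$ which vanishes exactly on $(-\infty,-\sigma/2]$, equals $\varepsilon_0/8$ on $[-\sigma/4,\infty)$, and has $\Lambda'\le1/2$. Choose $\zeta>0$, independently of $n$, $\tau$ and the frame, so that $\zeta|H|\le1/2$ and $\zeta|\nabla H|\le1$ on $X$. Put

$$F(y)=\Lambda(y^0)\,(1+\zeta H(y)).$$

On $X$ we have $|\nabla F|\le1$, $0\le F\le\varepsilon_0/4$ and $\min F=0$. Wherever $F(y)>0$, the gradient $\nabla F(y)$ is a nonzero vector of $C(y)$. Hence (4) holds with $W_x=W$. Also $F\ge\varepsilon_0/16$ where $y^0\ge-\sigma/4$.

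Now fix the seed of the method, and choose $\tau$ and the frame uniformly and independently. Define an *ideal run* as follows. At the $t$th point, replace $y^0$ and all $y^j$ with $j\ge t$ by $0$ in the arguments of $\chi$ and $\Lambda$, and replace $\chi$ by the unit step function. Exactly one $c_i$ is then $1$, and $i\le t$. The answer given is

$$\text{value }\ \tfrac18\varepsilon_0\big(1+\zeta(\langle v_i,x_t\rangle+2l)\big),\qquad\text{gradient }\ \tfrac18\varepsilon_0\zeta v_i,$$

where $l=\sum J_j\in\{0,\dots,2N+2\}$. Consider the following two events for the ideal run:

(a) $\big||x_t^j|-\tau\big|>2\rho$ whenever $1\le j<t\le N$;

(b) $|x_t^j|<\rho/(K+1)$ whenever $j=0$ or $j\ge t$.

For a fixed frame the run depends on $\tau$ only through the pairs $(i,l)$. So there are at most $(N(2N+3))^N$ possible runs, and (a) fails with probability at most $4\rho N^2(N(2N+3))^N/\delta$. Fix $\rho$ so that this is at most $1/4$.

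In the ideal run $x_t$ is determined by $\tau$ and $e_1,\dots,e_{t-1}$. Given these, each remaining $e_j$ is uniform on the unit sphere of their orthogonal complement. So the mean of $|x_t^j|^2$ is at most $1/(n-N)$ for the indices in (b). For large $n$, (b) therefore fails with probability at most $1/4$.

When (a) and (b) hold, $\chi$ and $\Lambda$ are locally constant at all the true arguments and take their ideal values. By induction on $t$, the run on $F$ is then the ideal run, and $F(x_t)\ge\varepsilon_0/16$ for all $t$. This has probability at least $1/2$ for every seed. Fubini's theorem gives one $F$ for which it has probability at least $1/2$ over the seed. $\square$

**THEOREM 4.3.** (i) *Let $\gamma=1$ and let $N$ be large. For general $X$, $L$, $M$ and a suitable $\alpha$ in (5), Theorems 3.1 and 3.2 hold with*

$$\varepsilon=O\big(LMD(\log\log N/\log N)^2\big),$$

*and the regret in Theorem 3.3 is at most $N\varepsilon$. Theorems 4.1 and 4.2 hold with $\varepsilon_0$ replaced by $c/(\log N)^2$, where $c>0$ is absolute.*

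(ii) *Let $\gamma>1$. There is $c_\gamma>0$ such that, for every $N$, every $n\ge2N+1$ and every deterministic method, some $C^\infty$ $\gamma$-invex $F$ has $F(x_t)-\min_XF\ge c_\gamma$ for all $t\le N$.*

PROOF: (i) Take $\alpha=4\log\log N/\log N$ and $\delta=\sec(\pi\alpha/2)-1=O(\alpha^2)$. If $W$ is a $1$-field, then $W(y)+\delta M(y-x_1)$ is a $\cos(\pi\alpha/2)$-field with constant $(1+\delta)M$. By Lemma 2,

$$\frac1N\sum_t\langle p_t,W(x_t)\rangle<MD\big(6(1+\delta)(\log N)^{-2}+\delta\big).$$

The proofs in Section 3 use only this estimate.

For the lower bounds, apply Theorems 4.1 and 4.2 with $\gamma'=\cos(\pi/(2\log N))$. Every $\gamma'$-field is a $1$-field, and the corresponding $\varepsilon_0$ has order $(\log N)^{-2}$.

(ii) By [4] there is a retraction $\mathcal R$ of the unit ball of $\ell^2$ onto its sphere with a finite Lipschitz constant $K$. Comparing $u$ with $u/|u|$ gives

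$$\langle \mathcal R(u),u\rangle\ge1-(K+1)(1-|u|^2). \tag{16}$$

In this proof put $\sigma=\min\{\gamma-1,\tfrac12\}/(K+1)$. Again we may assume the points distinct.

We build a linear isometry $J$ from a growing subspace $V\subset R^n$ into $\ell^2$. When $x_t$ is chosen, extend $J$ to $x_t$. Then extend it so that $\mathcal R(Jx_t)=Jp_t$ for some unit vector $p_t$. Report the value $(2-\sqrt2)\sigma/13$ and the gradient $p_t/13$. At the end $\dim V\le2N$, so there is a unit vector $e_0\perp V$.

For $y=u+u'$ with $u\in V$ and $u'\perp V$, put

$$W(y)=\sigma J^*\mathcal R(Ju)+u'+\sigma e_0 .$$

The map $W(y)-y$ is Lipschitz with constant $1+\sigma K\le\gamma$. On the unit sphere, (16) gives

$$\langle W(y),y\rangle\ge\sigma+\tfrac12|u'|^2-\sigma|u'|\ge0 .$$

So $W$ is a $\gamma$-field, and $\langle p_t,W(x_t)\rangle=\sigma$. Apply Lemma 4 with $\eta=\sigma$ and divide by $13$. This gives the result with $c_\gamma=\sigma/23$. $\square$

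**REMARK 2.** For the smaller $\gamma$-invex class we claim no lower bound against randomised methods. For finding stationary points of general Lipschitz functions, such methods are known to be stronger than deterministic ones [13].

## 5. APPLICATION

We return to a general $X$ and to the fractional objectives of [9]:

$$(FP)\qquad\text{minimise }\Big[\frac{\phi_1(x)}{\psi(x)},\dots,\frac{\phi_k(x)}{\psi(x)}\Big]\quad\text{subject to }x\in X,$$

where

(i) the $\phi_i$ are differentiable, convex and nonnegative on an open convex set $S$;

(ii) $\psi$ is differentiable, concave and positive on $S$;

(iii) $S$ contains all points within distance $D/\delta$ of $X$, where $0<\delta<1$.

Condition (iii) is additional to those in [9]. Let the weights $\lambda_t\geqq0$ change arbitrarily, and suppose that only the gradient of $F_t=\lambda_t^T\phi/\psi$ at $x_t$ is seen. In particular, $\psi$ is unknown.

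**THEOREM 5.1.** *Under (i)–(iii), if $|\nabla F_t|\le L$ on $X$, then the regret bound (12) holds with*

$$M=1+\delta,\qquad\gamma=\frac{\delta(3+\delta)}{(1+\delta)^2}<1 .$$

PROOF: The function $\lambda_t^T\phi-F_t(y)\psi$ is convex, vanishes at $y$, and has gradient $\psi(y)\nabla F_t(y)$ there. This gives (1) with

$$W_x(y)=\frac{\psi(y)}{\psi(x)}(y-x),$$

and this field satisfies (3).

Each tangent plane of $\psi$ is positive on $S$. So (iii) gives $D|\nabla\psi|\le\delta\psi$ on $X$. By concavity, the ratio $s=\psi(y)/\psi(x)$ then lies between $1/M$ and $M$. Hence

$$\|\nabla W_x(y)-MI\|\le M-s+s\delta\le M-\frac{1-\delta}{M}=\gamma M .$$

Thus $W_x$ is a $\gamma$-field, and Theorem 3.3 applies. $\square$

We do not claim that this exponent is best possible for ratios.

Finally we consider the model of [2, 8], in which $F_t=H_t\circ q$ with $H_t$ convex and differentiable and $q$ unknown. Say that $q$ has *distortion at most $\omega$* if it is $C^2$ near $X$, is injective on $X$ with invertible derivative, has convex image $q(X)$, and satisfies

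$$|q'(y)^{-1}q''(y)[u,v]|\le\omega|u||v|\qquad(y\in X).$$

**THEOREM 5.2.** (i) *If $q$ has distortion at most $\omega$, $\omega D<\log2$ and $|\nabla F_t|\le L$ on $X$, then (12) holds with $M=1$ and $\gamma=e^{\omega D}-1$.*

(ii) *Let $X$ be the unit ball, $0<\omega<1$ and $n\ge2N+1$. Consider any deterministic method which sees $F_t(x_t)$ and $\nabla F_t(x_t)$ after choosing $x_t$. There are a quadratic $q$ of distortion at most $\omega$ and affine $H_t$, with $|\nabla F_t|\le2$ on $X$, for which the regret is at least*

$$c\sqrt\omega\,N^{\frac12+\frac{\omega}{8\pi}},$$

*where $c>0$ is absolute.*

PROOF: (i) Convexity of $H_t$ gives (1) with $W_x(y)=q'(y)^{-1}(q(y)-q(x))$. The curve $q^{-1}((1-s)q(y)+sq(x))$ lies in $X$ and leaves $y$ with velocity $-W_x(y)$. This gives (3).

Differentiating $q'(y)W_x(y)=q(y)-q(x)$, we get $\|\nabla W_x-I\|\le\omega|W_x|$. Since $W_x(x)=0$, Gronwall's inequality along segments from $x$ gives $\omega|W_x|\le e^{\omega D}-1$. So (2) holds, and Theorem 3.3 applies.

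(ii) Take $\gamma=\omega/8$. Choose the frame as in Theorem 4.1, but report the value $0$ and the gradient $v_t$ at step $t$. With $A=I-B$, put

$$q(y)=y+2y^0Ay,\qquad F_t(y)=\langle v_t,y-x_t\rangle+2y^0\langle v_t,A(y-x_t)\rangle .$$

Since $y^0=\langle q(y),e_0\rangle$, each $F_t$ is an affine function of $q(y)$. Since $x_t^0=0$, it reproduces the answer at $x_t$. Also $|\nabla F_t|\le1+6\gamma\le2$ on $X$.

We have $\|q''\|\le4\gamma$, and $\|q'-I\|\le4\gamma<1/2$ on $X$. So $q$ is injective on $X$ and $\|q'^{-1}q''\|\le8\gamma=\omega$. By Polyak's theorem [18], a map with $q'(0)=I$ and a $K$-Lipschitz derivative sends each ball about $0$ of radius less than $1/(2K)$ to a convex set. Hence $q(X)$ is convex.

The point $x=-\tfrac12e_0-B^{-1}b$ lies in $X$, because $|B^{-1}b|\le\sigma/(1-\gamma)=1/2$. As $\langle v_t,Bx_t\rangle=0$,

$$F_t(x)=\langle v_t,B(x-x_t)\rangle=-\langle v_t,b\rangle\le-\varepsilon_0 .$$

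The regret is therefore at least

$$N\varepsilon_0=\tfrac12\sigma\sqrt\gamma\,N^{\frac12+\frac{\arcsin\gamma}{\pi}},$$

which gives the assertion. $\square$

Thus, on the unit ball and for small distortion $\omega$, the best dimension-free regret exponent of deterministic first order methods is $1/2+\Theta(\omega)$. No further geometric condition on $q$ is needed for the upper bound, and the convex rate $\sqrt N$ is unattainable by these methods for every $\omega>0$.
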